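# A Short Proof of the Regret Bounds for Adaptive Online Learning via Frequent Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**—ADA-FD, due to Wan and Zhang, makes full-matrix ADAGRAD affordable by replacing the outer product matrix of gradients with a frequent directions sketch. Its regret bounds were obtained by comparing the sketched preconditioner with the exact one and then importing the analysis of ADAGRAD, which involves matrix concavity, pseudo-inverses and conjugate duality. In this paper, we prove the bounds from first principles without these tools. All the matrix analysis comes from factoring one difference of squares. This controls the sketched preconditioner directly from an inequality between squared matrices, which is the form of guarantee that the sketch provides. The proof covers both dual averaging and mirror descent for all parameter values, and it preserves or improves every constant. It also yields the bounds for the fast variant ADA-FFD, whose proofs were omitted from the original paper.

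**Index Terms**—Online learning, regret analysis, frequent directions, trace inequalities

## 1 Introduction

Adaptive subgradient methods (ADAGRAD) [1] rescale each step of an online learner by a matrix built from past gradients. The full-matrix version, ADA-FULL, can exploit correlations between coordinates, but it needs $O(d^2)$ memory in dimension $d$. Wan and Zhang [2], extending work with Wei [3], lowered this cost to $O(\tau d)$ by keeping a frequent directions (FD) sketch [4], [5] with $\tau$ rows. Their main result (Theorems 1 and 2 of [2]) is that the resulting method, ADA-FD, retains the regret bound of ADA-FULL up to terms that depend on what the sketch discards.

However, the route to this result is indirect. Let $G_t$ be the outer product matrix of the gradients $\mathbf g_1,\dots,\mathbf g_t$, and let $H_t$ be the sketched preconditioner. The central task is to bound sums such as $\sum_t\mathbf g_t^\top H_t^{-1}\mathbf g_t$. The existing proof takes square roots in the FD guarantee to compare $H_t$ with $G_t^{1/2}$. It then inverts the comparison, although $G_t$ may be singular. Finally, it invokes a potential lemma of Duchi *et al.* [1], which rests on the concavity of $M\mapsto\operatorname{tr}(M^{1/2})$.

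To avoid this detour, we factor $\mathbf g_t\mathbf g_t^\top=G_t-G_{t-1}$ under the trace:

$$\mathbf g_t^\top H_t^{-1}\mathbf g_t=\operatorname{tr}\Big(H_t^{-1}\big(G_t^{1/2}+G_{t-1}^{1/2}\big)\cdot\big(G_t^{1/2}-G_{t-1}^{1/2}\big)\Big).$$

The FD guarantee, with no square root taken, bounds the operator norm of the first factor. The second factor is positive semidefinite, and its trace telescopes. This settles the central task, and the regret bounds follow by expanding squared norms. Apart from the spectral theorem and basic properties of norms and traces, everything we use is proved below.

## 2 Related Work

This section recalls the earlier analyses and identifies the ideas that we borrow.

### 2.1 ADAGRAD

In round $t=1,\dots,T$, the learner plays $\boldsymbol\beta_t\in\mathbb R^d$, a convex loss $f_t$ is revealed, and the learner observes $\mathbf g_t\in\partial f_t(\boldsymbol\beta_t)$. As in the algorithms and theorems of [2], there is no additional composite term. By convexity, the regret against any $\boldsymbol\beta^*\in\mathbb R^d$ satisfies

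$$R(T)=\sum_{t=1}^T\big(f_t(\boldsymbol\beta_t)-f_t(\boldsymbol\beta^*)\big)\le\sum_{t=1}^T\langle\mathbf g_t,\boldsymbol\beta_t-\boldsymbol\beta^*\rangle. \tag{1}$$

Write $G_t=\sum_{i\le t}\mathbf g_i\mathbf g_i^\top$ and $\bar{\mathbf g}_t=\sum_{i\le t}\mathbf g_i$. Fix a step size $\eta>0$ and start from $\boldsymbol\beta_1=\mathbf 0$. Given matrices $H_t\succ0$, dual averaging plays

$$\boldsymbol\beta_{t+1}=-\eta H_t^{-1}\bar{\mathbf g}_t, \tag{2}$$

and mirror descent plays

$$\boldsymbol\beta_{t+1}=\boldsymbol\beta_t-\eta H_t^{-1}\mathbf g_t. \tag{3}$$

ADA-FULL takes $H_t=\delta I+G_t^{1/2}$ with $\delta>0$. Its analysis turns on the potential lemma [1, Lemma 10]

$$\sum_{t=1}^T\mathbf g_t^\top(G_t^{1/2})^\dagger\mathbf g_t\le2\operatorname{tr}(G_T^{1/2}), \tag{4}$$

where $\dagger$ denotes the pseudo-inverse. Gupta *et al.* [6] gave a simpler derivation of a regularized form of (4), by applying the be-the-leader lemma to an optimization problem over positive definite matrices. We do not use (4). Our telescoping of squared norms is the standard one [1], [7]. For dual averaging, it is a quadratic special case of the follow-the-regularized-leader analysis surveyed by McMahan [8].

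The factorization we rely on is classical. It underlies a textbook proof [9, Ch. 1] of Löwner's theorem that the matrix square root is monotone [10]. Powers and Størmer [11] used it in an eigenbasis of the difference of two square roots, as we do. Recently, Gratton and Toint [12] applied the identity $\operatorname{tr}((X+Y)^{-1}(X^2-Y^2))=\operatorname{tr}(X-Y)$ to bound sums like the one in (4) from below, for exact preconditioners. We need an upper bound for inexact ones.

### 2.2 Matrix Sketching and Frequent Directions

FD was introduced by Liberty [4] and developed by Ghashami *et al.* [5]. It makes room for new rows by shrinking the singular values of its sketch, and its error is at most the total shrinkage. We repeat their short argument in Lemma 2. Because of the shrinkage, the preconditioners of ADA-FD need not increase with $t$. Wan and Zhang [2] handle this with a low-rank correction matrix, which we also adopt.

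Later work changed the algorithm. Feinberg *et al.* [13] observed that the bound for ADA-FD can be $\Omega(T^{3/4})$, and obtained a better guarantee by adding the discarded mass back to the preconditioner. Yang *et al.* [14], [15] combined this modification with dual averaging to obtain dimension-free bounds. These results concern increasing preconditioners and do not cover ADA-FD itself. To our knowledge, the argument of [2], [3] is the only earlier proof of the bounds for ADA-FD.

## 3 Algorithms and Regret Bounds

In this section, we describe the two methods of [2], state their guarantees, and compare our proof with the existing ones. Throughout, $\eta,\delta>0$ and the integer $\tau\ge1$ are arbitrary.

### 3.1 ADA-FD

Start from $S_0=\mathbf 0_{\tau\times d}$. In round $t$, write $\mathbf g_t^\top$ into the last row of $S_{t-1}$, which is zero. Let $U_t\Sigma_tV_t^\top$ be the singular value decomposition of the result, with $V_t\in\mathbb R^{d\times\tau}$ and decreasing singular values. (If $\tau>d$, pad $\Sigma_t$ and $V_t$ with zeros.) Then set

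$$\sigma_t=(\Sigma_t)_{\tau\tau}^2,\qquad \Sigma_t'=(\Sigma_t^2-\sigma_tI)^{1/2},\qquad S_t=\Sigma_t'V_t^\top.$$

ADA-FD runs (2) or (3) with

$$H_t=\delta I+A_t,\qquad A_t=(S_t^\top S_t)^{1/2}=V_t\Sigma_t'V_t^\top,$$

where $A_0=0$ and $H_0=\delta I$. These are Algorithms 1 and 2 of [2], which evaluate $H_t^{-1}$ by the Woodbury formula.

To state the guarantees, let

$$\Delta_T=\sum_{t=1}^T\sigma_t,\qquad L=\max_{t\le T}\|\mathbf g_t\|_2,\qquad D=\max_{t\le T}\|\boldsymbol\beta_t-\boldsymbol\beta^*\|_2,$$

$$\kappa_1=\max\Big(1,\frac{\sqrt{L^2+\Delta_T}}{\delta}\Big),\qquad\kappa_2=\max\Big(1,\frac{\sqrt{\Delta_T}}{\delta}\Big).$$

**Theorem 1.** *With the dual averaging update (2), ADA-FD satisfies*

$$R(T)\le\frac{\delta+\operatorname{tr}(G_T^{1/2})}{2\eta}\|\boldsymbol\beta^*\|_2^2+\eta\kappa_1\operatorname{tr}(G_T^{1/2})+\frac{\sum_{t=1}^T\sqrt{\sigma_t}}{2\eta}\max_{t\le T}\|\boldsymbol\beta_{t+1}\|_2^2.$$

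**Theorem 2.** *With the mirror descent update (3), ADA-FD satisfies*

$$R(T)\le\frac{\delta}{2\eta}\|\boldsymbol\beta^*\|_2^2+\frac{D^2}{2\eta}\operatorname{tr}(G_T^{1/2})+\eta\kappa_2\operatorname{tr}(G_T^{1/2})+\frac{\tau\sum_{t=1}^T\sqrt{\sigma_t}}{2\eta}D^2.$$

Theorem 2 is exactly Theorem 2 of [2]. Theorem 1 implies Theorem 1 of [2], which has $L+\sqrt{\Delta_T}$ in place of $\sqrt{L^2+\Delta_T}$.

### 3.2 ADA-FFD

The fast variant (Algorithms 3 and 4 of [2]) stores its sketch in a basis of at most $2\tau$ vectors, and shrinks only after making its decision. Let $B_t\succeq0$ be the square root of the sketched outer product matrix at the end of round $t$, with $A_0=B_0=0$. Round $t$ runs (2) or (3) with

$$H_t=\delta I+A_t,\qquad A_t=(B_{t-1}^2+\mathbf g_t\mathbf g_t^\top)^{1/2},$$

where $A_t$ has rank at most $2\tau$. If the basis is now full, $\sigma_t$ is the $\tau$th largest eigenvalue of $A_t^2$, and otherwise $\sigma_t=0$. The matrix $B_t^2$ is obtained from $A_t^2$ by replacing each eigenvalue $\lambda$ with $\max(\lambda-\sigma_t,0)$.

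The next statement contains Theorems 4 and 5 of [2].

**Theorem 3.** *With update (2), ADA-FFD satisfies the bound of Theorem 1. With update (3), it satisfies the bound of Theorem 2 with the last term doubled.*

### 3.3 Discussions

Our proof differs from that of Wan and Zhang [2] in three ways. First, it does not pass through the potential lemma (4), so the concavity theorem behind that lemma is not needed. Second, it never compares $H_t$ with $G_t^{1/2}$ or their inverses. This removes four chains of matrix inequalities with their case distinctions, the order reversal under inversion, and all pseudo-inverses. Third, the general regret propositions that [2] adapts or imports from [1] are replaced by expanding a square, so no conjugate functions appear.

The first two savings are the substantive ones, and they are not obtained by substituting the analysis of Gupta *et al.* [6] into [2]. That combination would still need the monotonicity of the square root and the comparison of inverses. It would add the be-the-leader lemma, the solution of a matrix optimization problem, and a limit to remove the regularization. Of all these ingredients we keep only the monotonicity, which is Lemma 1(a). The others are replaced by Lemma 1(b), a second use of the identity that proves part (a). This direct estimate is the step that we have not found in earlier work.

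## 4 Theoretical Analysis

This section contains the complete proofs. For $M\succeq0$ we write $\|\mathbf x\|_M^2=\mathbf x^\top M\mathbf x$.

### 4.1 Supporting Results

**Lemma 1.** *Let $X,Y\succeq0$ satisfy $Y^2\preceq X^2$. Then*

*(a) $Y\preceq X$;*

*(b) $\operatorname{tr}\big(H^{-1}(X^2-Y^2)\big)\le2\operatorname{tr}(X-Y)$ for every $H\succ0$ with $X^2\preceq H^2$.*

**Proof.** The matrices $X^2-Y^2$ and $(X+Y)(X-Y)$ differ by the skew-symmetric matrix $XY-YX$. Hence, for every symmetric $W$,

$$\operatorname{tr}\big(W(X^2-Y^2)\big)=\operatorname{tr}\big(W(X+Y)(X-Y)\big)=\sum_{i=1}^d\lambda_i\,\mathbf v_i^\top W(X+Y)\mathbf v_i, \tag{5}$$

where $\mathbf v_1,\dots,\mathbf v_d$ is an orthonormal eigenbasis of $X-Y$, with eigenvalues $\lambda_i=\mathbf v_i^\top X\mathbf v_i-\mathbf v_i^\top Y\mathbf v_i$.

(a) Take $W=\mathbf v_i\mathbf v_i^\top$. The left side of (5) is nonnegative, and the right side equals $(\mathbf v_i^\top X\mathbf v_i)^2-(\mathbf v_i^\top Y\mathbf v_i)^2$. Since $X,Y\succeq0$, it follows that $\lambda_i\ge0$.

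(b) Take $W=H^{-1}$. The vector $\mathbf w_i=H^{-1}\mathbf v_i$ satisfies $\|Y\mathbf w_i\|_2\le\|X\mathbf w_i\|_2\le\|H\mathbf w_i\|_2=1$. So $\mathbf w_i^\top(X+Y)\mathbf v_i\le2$, and by (a) the right side of (5) is at most $2\sum_i\lambda_i$. □

Next, we record what the sketch provides. Let $E_t=\sqrt{\sigma_t}\,V_tV_t^\top$, so that

$$0\preceq E_t\preceq\sqrt{\sigma_t}\,I,\qquad\operatorname{tr}(E_t)=\tau\sqrt{\sigma_t}. \tag{6}$$

**Lemma 2** (cf. [2], [5]). *In ADA-FD,*

$$A_t^2\preceq G_t\preceq A_t^2+\Delta_TI\quad(0\le t\le T),\qquad H_{t-1}\preceq H_t+E_t\quad(1\le t\le T). \tag{7}$$

**Proof.** By construction, $A_{t-1}^2+\mathbf g_t\mathbf g_t^\top=V_t\Sigma_t^2V_t^\top=A_t^2+E_t^2$. Summing gives $G_t=A_t^2+\sum_{i\le t}E_i^2$, which proves the first claim. Since $A_tE_t=E_tA_t=\sqrt{\sigma_t}A_t\succeq0$, we also have $A_{t-1}^2\preceq(A_t+E_t)^2$, and Lemma 1(a) proves the second. □

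**Lemma 3.** *If (7) holds, then $A_T\preceq G_T^{1/2}$, and*

$$\sum_{t=1}^T\mathbf g_t^\top H_{t-1}^{-1}\mathbf g_t\le2\kappa_1\operatorname{tr}(G_T^{1/2}),\qquad\sum_{t=1}^T\mathbf g_t^\top H_t^{-1}\mathbf g_t\le2\kappa_2\operatorname{tr}(G_T^{1/2}).$$

**Proof.** The first claim follows from Lemma 1(a). Since $H_t^2\succeq A_t^2+\delta^2I$ and $G_t\preceq G_{t-1}+L^2I$, (7) gives

$$G_t\preceq A_{t-1}^2+(L^2+\Delta_T)I\preceq(\kappa_1H_{t-1})^2,\qquad G_t\preceq A_t^2+\Delta_TI\preceq(\kappa_2H_t)^2.$$

Apply Lemma 1(b) with $X=G_t^{1/2}$, $Y=G_{t-1}^{1/2}$, and $H=\kappa_1H_{t-1}$ or $H=\kappa_2H_t$. It gives $\mathbf g_t^\top H^{-1}\mathbf g_t\le2\operatorname{tr}(G_t^{1/2}-G_{t-1}^{1/2})$, and the right side telescopes. □

Finally, for $H\succ0$ and any vector $\mathbf z$, expanding the square shows that

$$2\eta\langle\mathbf g_t,\mathbf z\rangle=\|\mathbf z\|_H^2-\|\mathbf z-\eta H^{-1}\mathbf g_t\|_H^2+\eta^2\,\mathbf g_t^\top H^{-1}\mathbf g_t. \tag{8}$$

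### 4.2 Proof of Theorem 1

Let $\mathbf y_t=\boldsymbol\beta_t-\eta H_{t-1}^{-1}\mathbf g_t$. By (2), we have $H_{t-1}\mathbf y_t=-\eta\bar{\mathbf g}_t=H_t\boldsymbol\beta_{t+1}$. Expanding $\|\mathbf y_t-\boldsymbol\beta_{t+1}\|_{H_{t-1}}^2\ge0$ and then using (7), we get

$$\|\mathbf y_t\|_{H_{t-1}}^2\ge2\|\boldsymbol\beta_{t+1}\|_{H_t}^2-\|\boldsymbol\beta_{t+1}\|_{H_{t-1}}^2\ge\|\boldsymbol\beta_{t+1}\|_{H_t}^2-\|\boldsymbol\beta_{t+1}\|_{E_t}^2.$$

So (8), with $\mathbf z=\boldsymbol\beta_t$ and $H=H_{t-1}$, yields

$$2\eta\langle\mathbf g_t,\boldsymbol\beta_t\rangle\le\|\boldsymbol\beta_t\|_{H_{t-1}}^2-\|\boldsymbol\beta_{t+1}\|_{H_t}^2+\|\boldsymbol\beta_{t+1}\|_{E_t}^2+\eta^2\,\mathbf g_t^\top H_{t-1}^{-1}\mathbf g_t.$$

Sum over $t$, recalling that $\boldsymbol\beta_1=\mathbf 0$, and add

$$-2\eta\langle\bar{\mathbf g}_T,\boldsymbol\beta^*\rangle=2\langle H_T\boldsymbol\beta_{T+1},\boldsymbol\beta^*\rangle\le\|\boldsymbol\beta_{T+1}\|_{H_T}^2+\|\boldsymbol\beta^*\|_{H_T}^2.$$

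By (1) and Lemma 3, which also gives $H_T\preceq(\delta+\operatorname{tr}(G_T^{1/2}))I$, we obtain

$$2\eta R(T)\le\big(\delta+\operatorname{tr}(G_T^{1/2})\big)\|\boldsymbol\beta^*\|_2^2+2\eta^2\kappa_1\operatorname{tr}(G_T^{1/2})+\sum_{t=1}^T\|\boldsymbol\beta_{t+1}\|_{E_t}^2. \tag{9}$$

The theorem now follows from (6). □

### 4.3 Proof of Theorem 2

Let $\mathbf z_t=\boldsymbol\beta_t-\boldsymbol\beta^*$, so that $\mathbf z_{t+1}=\mathbf z_t-\eta H_t^{-1}\mathbf g_t$. By (7), the matrix $N_t=A_t-A_{t-1}+E_t$ is positive semidefinite, and hence $H_t-H_{t-1}\preceq N_t\preceq\operatorname{tr}(N_t)I$. So (8), with $\mathbf z=\mathbf z_t$ and $H=H_t$, yields

$$2\eta\langle\mathbf g_t,\mathbf z_t\rangle\le\|\mathbf z_t\|_{H_{t-1}}^2-\|\mathbf z_{t+1}\|_{H_t}^2+D^2\operatorname{tr}(N_t)+\eta^2\,\mathbf g_t^\top H_t^{-1}\mathbf g_t.$$

Sum over $t$, noting that $\|\mathbf z_1\|_{H_0}^2=\delta\|\boldsymbol\beta^*\|_2^2$ and $\sum_tN_t=A_T+\sum_tE_t$. By (1) and Lemma 3,

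$$2\eta R(T)\le\delta\|\boldsymbol\beta^*\|_2^2+(D^2+2\eta^2\kappa_2)\operatorname{tr}(G_T^{1/2})+D^2\sum_{t=1}^T\operatorname{tr}(E_t). \tag{10}$$

The theorem now follows from (6). □

### 4.4 Proof of Theorem 3

The derivations of (9) and (10) used the sketch only through (7) and $E_t\succeq0$. For ADA-FFD, take $E_t=A_{t-1}-B_{t-1}$ and put $\sigma_0=0$. The eigenvalues of $E_t$ are $\sqrt\lambda-\sqrt{\max(\lambda-\sigma_{t-1},0)}$, where $\lambda$ runs over the eigenvalues of $A_{t-1}^2$. At most $2\tau$ of them are nonzero, so

$$0\preceq E_t\preceq\sqrt{\sigma_{t-1}}\,I,\qquad\operatorname{tr}(E_t)\le2\tau\sqrt{\sigma_{t-1}}. \tag{11}$$

Summing $\mathbf g_t\mathbf g_t^\top=A_t^2-B_{t-1}^2$ gives $G_t=A_t^2+\sum_{i<t}(A_i^2-B_i^2)$. Since $0\preceq A_i^2-B_i^2\preceq\sigma_iI$, the first claim of (7) holds. Lemma 1(a) gives $B_{t-1}\preceq A_t$, which is the second claim. Thus (9) and (10) hold for ADA-FFD, and (11) turns them into the stated bounds. □

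## 5 Conclusion

We have given a self-contained proof of the regret bounds of Wan and Zhang for ADA-FD and ADA-FFD, with no added assumption and no loss in any constant. The argument reduces to a difference-of-squares identity for matrices and the expansion of a squared norm. Its key estimate asks only that a multiple of the squared preconditioner dominate the outer product matrix of gradients, so it applies to any other sketch with this property.

## References

[1] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, vol. 12, pp. 2121–2159, 2011.

[2] Y. Wan and L. Zhang, "Efficient adaptive online learning via frequent directions," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2022, doi: 10.1109/TPAMI.2021.3096880.

[3] Y. Wan, N. Wei, and L. Zhang, "Efficient adaptive online learning via frequent directions," in *Proc. 27th Int. Joint Conf. Artif. Intell.*, 2018, pp. 2748–2754.

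[4] E. Liberty, "Simple and deterministic matrix sketching," in *Proc. 19th ACM SIGKDD Int. Conf. Knowl. Discov. Data Mining*, 2013, pp. 581–588.

[5] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff, "Frequent directions: Simple and deterministic matrix sketching," *SIAM J. Comput.*, vol. 45, no. 5, pp. 1762–1792, 2016.

[6] V. Gupta, T. Koren, and Y. Singer, "A unified approach to adaptive regularization in online and stochastic optimization," 2017, arXiv:1706.06569.

[7] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. 20th Int. Conf. Mach. Learn.*, 2003, pp. 928–936.

[8] H. B. McMahan, "A survey of algorithms and analysis for adaptive online learning," *J. Mach. Learn. Res.*, vol. 18, no. 90, pp. 1–50, 2017.

[9] R. Bhatia, *Positive Definite Matrices*. Princeton, NJ, USA: Princeton Univ. Press, 2007.

[10] K. Löwner, "Über monotone Matrixfunktionen," *Math. Z.*, vol. 38, pp. 177–216, 1934.

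[11] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, pp. 1–33, 1970.

[12] S. Gratton and Ph. L. Toint, "A unified convergence theory for adaptive first-order methods in the nonconvex case, including AdaNorm, full and diagonal AdaGrad and Muon," 2026, arXiv:2604.17423.

[13] V. Feinberg, X. Chen, Y. J. Sun, R. Anil, and E. Hazan, "Sketchy: Memory-efficient adaptive regularization with frequent directions," in *Proc. Int. Conf. Neural Inf. Process. Syst.*, 2023.

[14] S. Yang, Y. Wan, P. Li, Y. Wang, X. Zhang, Z. Wei, and L. Zhang, "Dimension-free adaptive subgradient methods with frequent directions," in *Proc. 42nd Int. Conf. Mach. Learn.*, 2025, pp. 71249–71274.

[15] S. Yang, Y. Wan, Y. Wang, and L. Zhang, "Efficient preconditioned optimization methods with frequent directions," 2026, arXiv:2610.16792.
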